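# An alternative for the infimum of the upper envelope of a family of functions

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $\Phi=\max_{y\in Y}f(\cdot,y)$, where $f$ is continuous on $X\times Y$. For $Y$ a compact interval and $f(x,\lambda)=\alpha(\lambda)\varphi(x)+\beta(\lambda)\psi(x)+\omega(x)$, Ricceri proved that $\inf_X\Phi=\sup_Y\inf_Xf$, assuming connectedness of sublevel sets together with smoothness, monotonicity and sign conditions on $\alpha,\beta,\psi$. We remove the latter conditions. Under assumptions on the sublevel sets which hold in Ricceri's setting, $\inf_X\Phi$ is one of two numbers: $\sup_Y\inf_Xf$, or the infimum of $\Phi$ over the points $x$ at which the maximizers of $f(x,\cdot)$ form a non-acyclic set. We prove this alternative for intervals and then for arbitrary compact sets $Y\subset{\bf R}^N$, with sharp bounds on the dimension of the sets of exceptional parameters. No compactness is required of $X$.

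## 1. Introduction

In what follows, $X$ is a non-empty topological space, $Y$ is a non-empty compact subset of ${\bf R}^N$ and $f:X\times Y\to{\bf R}$ is continuous. We put
$$\Phi(x)=\max_{y\in Y}f(x,y),\qquad M(x)=\{y\in Y:f(x,y)=\Phi(x)\},$$
$$U_y(r)=\{x\in X:f(x,y)<r\},\qquad m=\sup_{y\in Y}\inf_{x\in X}f(x,y).$$
The upper envelope $\Phi$ is continuous and $m\le\inf_X\Phi$. If $r>m$, all the sets $U_y(r)$ are non-empty.

In [12], Ricceri considered the case where $Y=[a,b]$ and
$$f(x,\lambda)=\alpha(\lambda)\varphi(x)+\beta(\lambda)\psi(x)+\omega(x),\tag{1.1}$$
the five functions being continuous. His Theorem 1.1 gives $\inf_X\Phi=m$ under the following assumptions:

$(i_1)$ there is a dense set $D\subseteq[a,b]$ such that $U_\lambda(r)$ is connected for all $\lambda\in D$, $r\in{\bf R}$;

$(i_2)$ $\alpha,\beta$ are $C^1$ in $]a,b[$, $\alpha'$ does not vanish there, and $g=\beta'/\alpha'$ is strictly monotone;

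$(i_{3,4})$ $\kappa\psi\ge0$ in $X$, where $\kappa=1$ if ${\rm sgn}(\alpha')g$ is decreasing and $\kappa=-1$ otherwise.

The last condition merges $(i_3)$ and $(i_4)$ of [12]. Together with $(i_2)$, it forces every $M(x)$ to be an interval, so that an earlier minimax theorem ([11], Theorem 1.2) applies. Neither result says anything once a single set $M(x)$ is disconnected. Our purpose is to find $\inf_X\Phi$ with no restriction on the functions $f(x,\cdot)$.

Fix a field, and call a compact set *acyclic* if its Čech cohomology over that field is that of a point. Non-empty compact convex sets are acyclic, and a non-empty compact subset of ${\bf R}$ is acyclic exactly when it is an interval. Set
$$Z=\{x\in X:M(x)\ \hbox{is not acyclic}\},\qquad z=\inf_Z\Phi,$$
with $z=+\infty$ if $Z=\emptyset$. Then
$$m\le\inf_X\Phi\le z.\tag{1.2}$$

For example, let $X={\bf R}$, $Y=[-1,1]$, $w\in{\bf R}$ and $f(x,\lambda)=\lambda x+\lambda^2-1+\frac12(x-w)^2$. Here $(i_1)$ and $(i_2)$ hold, while $(i_{3,4})$ fails. We have $\Phi(x)=|x|+\frac12(x-w)^2$, $Z=\{0\}$, $m=|w|-\frac12$ and $z=\frac12w^2$. The infimum of $\Phi$ equals $m$ if $|w|\ge1$, and $z$ if $|w|\le1$. We will show that, for purely topological reasons, one of the two inequalities in (1.2) is an equality in great generality.

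Three more definitions are needed. A space is $j$-*connected* ($j\ge0$) if it is non-empty, path-connected and its homotopy groups vanish up to degree $j$; $(-1)$-connected means non-empty. We call a space *simple* if it is path-connected and each continuous map from it into the unit circle has the form $e^{2\pi iL}$, with $L$ real and continuous. Contractible spaces are simple, and so are simply connected, locally path-connected spaces. Finally, for $B\subseteq Y$, we denote by $\dim_YB$ the largest covering dimension of a compact subset of $B$, with $\dim_Y\emptyset=-1$. We put
$$B_j(r)=\{y\in Y:U_y(r)\ \hbox{is not}\ j\hbox{-connected}\}.$$

Our main results are the following.

**THEOREM 1.1.** - *Let $Y=[a,b]$, with $a<b$. Assume $(i_1)$ and*

$(h)$ *for each $s\in\,]m,z[$, the set $U_\lambda(s)$ is simple for all $\lambda$ in the closure of $\{\mu\in Y:U_\mu(s)\cap Z\ne\emptyset\}$.*

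*Then, either $\inf_X\Phi=m$ or $\inf_X\Phi=z$.*

**THEOREM 1.2.** - *Assume that $\dim_YB_j(r)\le j-1$ for all $j\ge0$ and $r\in\,]m,z[$.*

*Then, either $\inf_X\Phi=m$ or $\inf_X\Phi=z$. Moreover, the set $\{x\in X:\Phi(x)<s\}$ is connected for each $s<z$.*

**THEOREM 1.3.** - *Let $Z=\emptyset$, and let either $Y$ be acyclic or $X$ be contractible. Assume that $\dim_YB_j(r)\le j$ for all $j\ge0$ and $r>m$.*

*Then, $\inf_X\Phi=m$.*

When $Z=\emptyset$, condition $(h)$ is void and $z=+\infty$. So Theorem 1.1 contains the minimax equality of Theorem 1.1 of [12], and also Theorem 1.2 of [11] for continuous $f$. When $Z\neq\emptyset$, it shows that the minimax equality survives as long as $M(x)$ is connected at the points where $\Phi$ is close to its infimum, and it identifies $\inf_X\Phi$ when the equality fails. Condition $(h)$ cannot be dropped (Example 3.1).

In Theorem 1.2, the compact set $Y$ is arbitrary; it need not even be connected. If $d=\dim Y$, the hypothesis holds as soon as the non-empty sets $U_y(r)$ are $d$-connected. In particular, it holds when $X$ is a convex set in a topological vector space and $f$ is quasi-convex in $x$.

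For a subset $B$ of an interval $Y$, the inequality $\dim_YB\le0$ means that $Y\setminus B$ is dense. Thus the hypothesis of Theorem 1.3 is the counterpart of $(i_1)$ for several parameters. Mere density is insufficient already for a rectangle, and none of the dimension bounds in Theorems 1.2 and 1.3 can be raised (Example 3.2).

Contractibility and acyclicity have long been used in place of convexity in minimax theory ([3], [8]), and continuous selections of optimizers play this role in [1]. Theorem 1.3 belongs to that tradition, and its new feature is the exact size of the exceptional sets. For the alternative in Theorems 1.1 and 1.2, the nearest precedent we know is a consequence of Danskin's formula [2]: if $f$ is smooth and convex in $x\in{\bf R}^n$, and $\Phi$ has a minimum point $\tilde x$ at which $M(\tilde x)$ is a singleton, then $\Phi(\tilde x)=m$. Our results need no linear structure, no derivatives and no minimum point.

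Section 3 contains applications. One of them is the next proposition, proved in [12] for $\psi\ge0$ and $c\ge1+\sqrt2$.

**PROPOSITION 1.1.** - *Let $X$ be a real normed space, let $\varphi\in X^*\setminus\{0\}$ and let $\psi:X\to{\bf R}$ have Lipschitz constant $\|\varphi\|_{X^*}$.*

*Then, for each $c>\sqrt2$,*
$$\inf_X\left(c\varphi+(c-\sqrt2)\psi+\sqrt{\varphi^2+\psi^2}\right)=\left(c-\frac1{\sqrt2}\right)\inf_X(\varphi+\psi).$$
*This can fail for $c=\sqrt2$.*

## 2. Proofs of the main results

The proof of Theorem 1.1 is elementary. For the other two theorems we use the following classical facts ([13], Theorem 6.9.15, and [5], Chapter 1). By $H^*$ we mean Alexander–Spanier cohomology over the fixed field, which agrees with Čech cohomology on metrizable spaces.

**THEOREM 2.A** (Vietoris–Begle). - *A closed continuous surjection between metrizable spaces, with compact acyclic fibres, induces an isomorphism in $H^*$.*

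**THEOREM 2.B.** - *Let $S$ be a separable metric space. If $\dim S\le i$, then $S$ is a union of $i+1$ sets of dimension at most $0$. If $S$ is a countable union of closed sets of dimension at most $0$, then $\dim S\le0$. If $\dim S\le0$, each open cover of $S$ has a refinement consisting of pairwise disjoint open sets.*

*Proof of Theorem 1.1.* Suppose that the conclusion is false, and choose $r,s$ with
$$m<r<\inf_X\Phi<s<z.$$
On the open set $W=\{(x,\lambda):f(x,\lambda)<s\}$, put
$$\epsilon(x,\lambda)=\min\{f(x,\lambda)-r,\ s-\Phi(x)\}.$$
We define $\theta:W\to[0,1]$ as follows. If $\epsilon(x,\lambda)>0$, let
$$\theta(x,\lambda)=\frac{\int_a^\lambda\big(f(x,t)-\Phi(x)+\epsilon(x,\lambda)\big)^+dt}{\int_a^b\big(f(x,t)-\Phi(x)+\epsilon(x,\lambda)\big)^+dt}.$$
The denominator is positive, and $\theta$ is continuous on the open set where $\epsilon>0$. If $\epsilon(x,\lambda)\le0$, then either $f(x,\lambda)\le r<\Phi(x)$ or $f(x,\lambda)<s\le\Phi(x)$, and so $\lambda\notin M(x)$. In this case, let $\theta(x,\lambda)=0$ if $\lambda<\min M(x)$, and $\theta(x,\lambda)=1$ otherwise. Wherever these values are defined, we have
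$$\theta(x,a)=0,\qquad\theta(x,b)=1.\tag{2.1}$$

We claim that $\theta$ is continuous at each $(x,\lambda)\in W$ with $x\notin Z$. We may suppose that $\epsilon(x,\lambda)\le0$, so that $\lambda$ lies on one side of the interval $M(x)$. If $\lambda<\min M(x)$, choose $\mu\in\,]\lambda,\min M(x)[$ and $\eta>0$ such that $\max_{[a,\mu]}f(x,\cdot)<\Phi(x)-\eta$. For $(x',\lambda')$ near $(x,\lambda)$, we have
$$\max_{[a,\mu]}f(x',\cdot)<\Phi(x')-\eta,\qquad\lambda'<\mu,\qquad\epsilon(x',\lambda')<\eta.$$
Hence $\theta(x',\lambda')=0$, whatever the sign of $\epsilon(x',\lambda')$. If $\lambda>\max M(x)$, the symmetric argument gives $\theta=1$ near $(x,\lambda)$. This proves the claim.

If $x\in Z$, then $\Phi(x)>s$, so $\epsilon<0$ and $\theta\in\{0,1\}$ near $(x,\lambda)$. Therefore $\Theta=e^{2\pi i\theta}$ is continuous on all of $W$. Also, $\Theta=1$ wherever $f<r$.

Let $J$ be the closure appearing in $(h)$, and let $\lambda\in D$. There is a continuous function $L_\lambda:U_\lambda(s)\to{\bf R}$ with $e^{2\pi iL_\lambda}=\Theta(\cdot,\lambda)$. This follows from $(h)$ if $\lambda\in J$; otherwise $U_\lambda(s)$ misses $Z$, and $\theta(\cdot,\lambda)$ is such a function. Since $U_\lambda(r)$ is non-empty and connected, we can normalize $L_\lambda$ so that it vanishes there. It is then unique, because $U_\lambda(s)$ is connected.

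Fix $x_0$ with $\Phi(x_0)<s$. Then $x_0\notin Z$ and $\{x_0\}\times Y\subseteq W$. Define $k:D\to{\bf Z}$ by
$$k(\lambda)=\theta(x_0,\lambda)-L_\lambda(x_0).$$
We show that each $\lambda_0\in Y$ has a neighbourhood $I_0$ carrying a continuous function $\ell$ which agrees with $k$ on $I_0\cap D$. Choose $x_1\in U_{\lambda_0}(r)$ and a relatively open interval $I_0\ni\lambda_0$ such that $x_1\in U_\lambda(r)$ for all $\lambda\in I_0$.

If $\lambda_0\notin J$, shrink $I_0$ so that it misses $J$. Then $x_1\notin Z$, and $L_\lambda=\theta(\cdot,\lambda)-\theta(x_1,\lambda)$ for $\lambda\in I_0\cap D$. So we take $\ell=\theta(x_1,\cdot)$.

If $\lambda_0\in J$, choose a path $\gamma$ from $x_1$ to $x_0$ in $U_{\lambda_0}(s)$, and shrink $I_0$ so that $\gamma([0,1])\times I_0\subseteq W$. On $[0,1]\times I_0$, write $\Theta(\gamma(t),\lambda)=e^{2\pi i\Lambda(t,\lambda)}$, with $\Lambda$ continuous and $\Lambda(0,\cdot)=0$. For $\lambda\in I_0\cap D$, uniqueness of path lifting gives $L_\lambda(x_0)=\Lambda(1,\lambda)$. So we take $\ell=\theta(x_0,\cdot)-\Lambda(1,\cdot)$. Notice that, by (2.1), $\Lambda(\cdot,\lambda_0)=0$ if $\lambda_0\in\{a,b\}$.

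In both cases, (2.1) yields $\ell(a)=0$ if $\lambda_0=a$, and $\ell(b)=1$ if $\lambda_0=b$. As $D$ is dense, the functions $\ell$ are integer-valued and agree on overlaps. They define a continuous integer-valued function on $[a,b]$ with different values at $a$ and $b$, which is impossible. $\triangle$

The other two proofs rest on three propositions. The first is a selection theorem. Its cone construction follows Uspenskij [14], and the idea of allowing an exceptional set of small dimension goes back to Michael and Pixley [9].

**PROPOSITION 2.1.** - *Let $P$ be a topological space and let $W\subseteq Y\times P$ be an open set whose sections $W_y$ are non-empty. Assume that*
$$\dim_Y\{y\in Y:W_y\ \hbox{is not}\ j\hbox{-connected}\}\le j\qquad\hbox{for all}\ j\ge0.$$

*Then, there are an open set $V\subseteq{\bf R}^N$ containing $Y$ and a continuous map $\sigma:V\to P$ such that $\sigma(y)\in W_y$ for all $y\in Y$.*

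PROOF. For each compact $L\subseteq P$, the set $\{y:L\subseteq W_y\}$ is open in $Y$. For $i=0,\dots,N$, we construct:

- an open subset $G_i\subseteq G_{i-1}$ of $Y$, containing every $y$ for which $W_y$ is $(i-1)$-connected;
- a family $\{Q_e\}_{e\in E_i}$ of non-empty compact subsets of $G_i$, locally finite in $G_i$, whose interiors in $Y$ cover $G_i$, the index sets $E_i$ being pairwise disjoint;
- a map $\rho_i:|\Sigma_i|\to P$, continuous on each simplex and extending $\rho_{i-1}$.

Here $\Sigma_i$ is the simplicial complex formed by the non-empty sets $\tau\subseteq E_0\cup\dots\cup E_i$ which have at most one element in each $E_k$ and satisfy $Q_\tau:=\bigcap_{e\in\tau}Q_e\ne\emptyset$. We require that
$$\rho_i(|\tau|)\subseteq W_y\qquad\hbox{for all}\ \tau\in\Sigma_i,\ y\in Q_\tau.\tag{2.2}$$

Start with $G_{-1}=Y$ and $\Sigma_{-1}=\emptyset$. At step $i$, consider any $y$ such that $W_y$ is $(i-1)$-connected. Then $y\in G_{i-1}$, and so
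$$S_y=\{\tau\in\Sigma_{i-1}:y\in Q_\tau\}$$
is a finite complex of dimension at most $i-1$. By (2.2), $\rho_{i-1}$ maps $|S_y|$ into $W_y$. This restriction therefore extends to a continuous map $c_y$ from the cone over $|S_y|$ into $W_y$ (the cone over the empty set is a point). Choose an open neighbourhood $N_y\subseteq G_{i-1}$ of $y$ such that the image of $c_y$ lies in $W_{y'}$ for all $y'\in N_y$, and such that $N_y$ misses each previously constructed $Q_e$ not containing $y$.

Let $G_i$ be the union of the sets $N_y$. Being locally compact and metrizable, it has a family $\{Q_e\}_{e\in E_i}$ as above, with each $Q_e$ contained in some $N_{y(e)}$. If $e\in E_i$, $\tau\in\Sigma_{i-1}$ and $\tau\cup\{e\}\in\Sigma_i$, then $Q_\tau$ meets $N_{y(e)}$, and hence $\tau\in S_{y(e)}$. So we can define $\rho_i$ on the simplices containing $e$ by means of $c_{y(e)}$, regarding $e$ as the vertex of the cone. Property (2.2) is preserved, and the construction is complete.

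We have $G_0=Y$. Put $G_{N+1}=\emptyset$. By assumption, the compact set $Y\setminus G_{i+1}$ has dimension at most $i$ for $i<N$, and this is trivially true for $i=N$. By Theorem 2.B, the set $C_i=G_i\setminus G_{i+1}$ is a union of sets $C_{i,0},\dots,C_{i,i}$ of dimension at most $0$. Let
$$Y_k=\bigcup_{i=k}^NC_{i,k}\subseteq G_k.$$
The sets $Y_0,\dots,Y_N$ cover $Y$. Each $C_{i,k}=Y_k\cap C_i$ is an $F_\sigma$ in $Y_k$, so $\dim Y_k\le0$. Hence $Y_k$ is the union of pairwise disjoint, relatively open sets $A_e\subseteq{\rm int}_YQ_e$, $e\in E_k$. With the convention ${\rm dist}(v,\emptyset)=+\infty$, put
$$V_e=\{v\in{\bf R}^N:{\rm dist}(v,A_e)<{\rm dist}(v,(Y_k\setminus A_e)\cup(Y\setminus Q_e))\}.$$
For fixed $k$, these open sets are pairwise disjoint, and $A_e\subseteq V_e\cap Y\subseteq Q_e$.

Finitely many of the sets $V_e$ cover $Y$. For these, choose continuous functions $\chi_e\ge0$, with compact support in $V_e$, whose sum $\chi$ is positive on $Y$. Let $V$ be obtained from $\{\chi>0\}$ by removing every intersection of supports that misses $Y$. Then $V$ is an open neighbourhood of $Y$, and $\tau(v)=\{e:\chi_e(v)>0\}$ belongs to $\Sigma_N$ for each $v\in V$. The map
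$$\sigma(v)=\rho_N\Big(\sum_e\frac{\chi_e(v)}{\chi(v)}\,e\Big)$$
is continuous. For $y\in Y$ we have $y\in Q_{\tau(y)}$, and so $\sigma(y)\in W_y$ by (2.2). $\triangle$

By an $s$-*selection* we mean a continuous map $\sigma$ from an open neighbourhood of $Y$ in ${\bf R}^N$ into $X$ such that $\sigma(y)\in U_y(s)$ for all $y\in Y$.

**PROPOSITION 2.2.** - *Let $\dim_YB_j(s)\le j-1$ for all $j\ge0$, and let $\sigma_0,\sigma_1$ be $s$-selections.*

*Then, on some open neighbourhood $V$ of $Y$, there is a homotopy $h:V\times[0,1]\to X$ from $\sigma_0$ to $\sigma_1$ such that each $h(\cdot,t)$ is an $s$-selection.*

PROOF. Let $V_0$ be the intersection of the two domains. By compactness, there is $\delta>0$ such that $y\in Y$ and $|v-y|<\delta$ imply $v\in V_0$ and $\sigma_0(v),\sigma_1(v)\in U_y(s)$. Give $C([0,1],X)$ the compact-open topology, and set
$$P=\{(v,\gamma)\in V_0\times C([0,1],X):\gamma(0)=\sigma_0(v),\ \gamma(1)=\sigma_1(v)\},$$
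$$W_y=\{(v,\gamma)\in P:|v-y|<\delta,\ \gamma([0,1])\subseteq U_y(s)\}.$$
By the tube lemma, these are the sections of an open subset of $Y\times P$.

The projection of $W_y$ to the ball $\{|v-y|<\delta\}$ is a pull-back of the end-point fibration $C([0,1],U_y(s))\to U_y(s)\times U_y(s)$. The ball is contractible, and $U_y(s)$ is path-connected because $B_0(s)=\emptyset$. So $W_y$ is homotopy equivalent to the loop space of $U_y(s)$. In particular, it is non-empty, and it is $j$-connected unless $y\in B_{j+1}(s)$.

Proposition 2.1 now provides a continuous map $v\mapsto(u(v),\gamma_v)\in P$ on a neighbourhood $V$ of $Y$, with $(u(y),\gamma_y)\in W_y$ for $y\in Y$. Shrinking $V$, we may assume that all the segments $[v,u(v)]$ lie in $V_0$. Let $h(v,\cdot)$ follow first $\sigma_0$ along $[v,u(v)]$, then $\gamma_v$, and finally $\sigma_1$ along $[u(v),v]$. For $v=y\in Y$, all three paths lie in $U_y(s)$. $\triangle$

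The third proposition is a form of the Leray–Schauder continuation principle [7] for the acyclic multifunctions of Eilenberg and Montgomery [4]. The method is standard (see [6]), and we prove the version we need.

**PROPOSITION 2.3.** - *Let $V\supseteq Y$ be open in ${\bf R}^N$ and let $O$ be an open subset of $V\times[0,1]$ containing $V\times\{0\}$. Let $T:O\to2^Y$ have acyclic values and closed graph in $O\times Y$, and let $T(\cdot,0)$ be constant. Assume that the set*
$$A=\{(v,t)\in O:v\in T(v,t)\}$$
*is compact.*

*Then, $A$ contains a point of the form $(y,1)$.*

PROOF. Let $E$ be the graph of $T$ and $\pi:E\to O$ the projection. Since $Y$ is compact, Theorem 2.A applies to $\pi$ and to its restriction over $O\setminus A$. By the five lemma,
$$\pi^*:H^N(O,O\setminus A)\to H^N(E,E\setminus\pi^{-1}(A))$$
is an isomorphism. The map $q(v,t,y)=v-y$ sends the second pair into $({\bf R}^N,{\bf R}^N\setminus\{0\})$. Let $u$ generate $H^N({\bf R}^N,{\bf R}^N\setminus\{0\})$, and define $\xi$ by $\pi^*\xi=q^*u$.

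Let $S={\bf R}^N\cup\{\infty\}$ be the $N$-sphere. As $A$ is compact, excision identifies $\xi$ with a class in $H^N(S\times[0,1],(S\times[0,1])\setminus A)$. Denote by $\eta_t\in H^N(S)$ the absolute class which it induces on $S\times\{t\}$. By homotopy invariance, $\eta_0=\eta_1$. If $A$ missed $S\times\{1\}$, we would have $\eta_1=0$. So it suffices to show that $\eta_0\ne0$.

Let $C$ be the constant value of $T(\cdot,0)$, and fix $y_0\in C$. The slice of $A$ at $t=0$ is $C$. Put $\iota(v)=(v,0,y_0)$. Since $\pi(\iota(v))=(v,0)$, the restriction of $\xi$ to $(V,V\setminus C)\times\{0\}$ is $(q\circ\iota)^*u$. Now $q\circ\iota$ is the translation $v\mapsto v-y_0$. Hence, by excision, $\eta_0$ is the image of a generator of $H^N(S,S\setminus\{y_0\})$. This image is non-zero, since $S\setminus\{y_0\}$ is contractible. $\triangle$

*Proof of Theorem 1.2.* There is nothing to prove if $\inf_X\Phi=z$. Otherwise, fix any $s\in\,]\inf_X\Phi,z[$ and put $X_s=\{x:\Phi(x)<s\}$. This open set misses $Z$. Let $R$ be a non-empty subset of $X_s$ which is both open and closed in $X_s$. We claim that
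$$\hbox{for each }s\hbox{-selection }\sigma\hbox{ there is }y\in Y\hbox{ with }\sigma(y)\in R\hbox{ and }y\in M(\sigma(y)).\tag{2.3}$$

Indeed, fix $x_0\in R$. The constant map $x_0$ is an $s$-selection, so Proposition 2.2 gives a homotopy $h$ of $s$-selections from $x_0$ to $\sigma$. On $O=h^{-1}(R)$, put $T=M\circ h$. This multifunction has closed graph and acyclic values, and $T(\cdot,0)=M(x_0)$. The set
$$A'=\{(y,t)\in Y\times[0,1]:f(h(y,t),y)=\Phi(h(y,t))\}$$
is compact. Since each $h(\cdot,t)$ is an $s$-selection, we have $h(A')\subseteq X_s$. As $R$ is closed in $X_s$, the set $A=A'\cap h^{-1}(R)$ is compact too. So Proposition 2.3 yields (2.3).

Now let $r\in\,]m,s[$. Proposition 2.1, with $W_y=U_y(r)$, provides an $r$-selection $\sigma$. For $y$ as in (2.3), with $R=X_s$, we get
$$\Phi(\sigma(y))=f(\sigma(y),y)<r.$$
Letting $r$ decrease to $m$, we obtain $\inf_X\Phi=m$.

Finally, apply (2.3) to a constant map with value $x_1\in X_s$. We get $x_1\in R$. Thus $R=X_s$ for every $R$ as above, and $X_s$ is connected. $\triangle$

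*Proof of Theorem 1.3.* Fix $r>m$. By Proposition 2.1, there is an $r$-selection $\sigma:V\to X$. Let $O=V\times[0,1]$. If $Y$ is acyclic, put $T(v,0)=Y$ and $T(v,t)=M(\sigma(v))$ for $t>0$. If $X$ is contractible, put $T=M\circ h$, where $h$ is any homotopy from a constant map to $\sigma$.

In both cases, $T$ has closed graph and acyclic values, and the set $A$ is closed in $Y\times[0,1]$. Proposition 2.3 gives $y\in M(\sigma(y))$, whence $\Phi(\sigma(y))<r$. Since $r>m$ is arbitrary, the conclusion follows. $\triangle$

## 3. Some applications and counterexamples

We first return to the family (1.1) and see what happens when the sign condition is dropped.

**THEOREM 3.1.** - *Let $f$ be given by (1.1), and assume $(i_1)$, $(i_2)$ and $(h)$.*

*Then, $\inf_X\Phi$ is equal either to $m$ or to*
$$\inf\{f(x,a):x\in X,\ \kappa\psi(x)<0,\ f(x,a)=f(x,b)\}.$$

PROOF. In $]a,b[$, the derivative of $f(x,\cdot)$ has the sign of ${\rm sgn}(\alpha')(\varphi(x)+g(\cdot)\psi(x))$. If $\kappa\psi(x)\ge0$, this function is non-increasing, so $f(x,\cdot)$ is quasi-concave and $M(x)$ is an interval. If $\kappa\psi(x)<0$, it is strictly increasing, so $M(x)\subseteq\{a,b\}$. Therefore
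$$Z=\{x:\kappa\psi(x)<0,\ f(x,a)=f(x,b)\},$$
and $\Phi=f(\cdot,a)$ on $Z$. It remains to apply Theorem 1.1. $\triangle$

**REMARK 3.1.** - Suppose only that $(\alpha,\beta)$ is a continuous injective curve. If $x\in Z$, then $(\varphi(x),\psi(x))$ is a non-zero outer normal to an edge of the convex hull of the curve. Hence $Z$ is the preimage under $(\varphi,\psi)$ of at most countably many open half-lines.

**REMARK 3.2.** - Suppose that $\inf_X\Phi=m$ and that $\Phi$ has a minimum point $\tilde x$. The upper semicontinuous function $\inf_{x\in X}f(x,\cdot)$ attains the value $m$ at some $\tilde y$. Then $\tilde y\in M(\tilde x)$ and $\tilde x$ minimizes $f(\cdot,\tilde y)$. So our theorems also yield existence results like Theorem 1.3 of [12], for compact parameter sets.

In the next result the parameter set is a topological sphere, and we can tell which of the two values is the infimum. Taking for $K$ the dual unit ball of a norm, it computes $\inf_X(\|F(\cdot)\|+\omega)$. Taking a unit disc in the plane, it treats the functional of Theorem 3.2 of [12] with $\psi$ of arbitrary sign.

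**THEOREM 3.2.** - *Let $K\subset{\bf R}^n$ be a compact convex set with non-empty interior, let $F:X\to{\bf R}^n$ and $\omega:X\to{\bf R}$ be continuous, and let*
$$Y=\partial K,\qquad f(x,y)=\langle y,F(x)\rangle+\omega(x).$$
*Assume that all the non-empty sets $U_y(r)$ are $(n-1)$-connected.*

*Then, $z=\inf_{F^{-1}(0)}\omega$ and $\inf_X\Phi\in\{m,z\}$. Moreover, if $m<r<z$ and $\sigma$ is any $r$-selection, then $\inf_X\Phi=m$ if and only if $F\circ\sigma:\partial K\to{\bf R}^n\setminus\{0\}$ is homotopic to a constant.*

PROOF. If $F(x)\ne0$, then $M(x)$ is a face of $K$, hence convex. If $F(x)=0$, then $M(x)=\partial K$ is not acyclic. So $Z=F^{-1}(0)$, and the first assertion follows from Theorem 1.2.

Let $m<r<z$. Then $F$ has no zero in any set $U_y(r)$. If $\inf_X\Phi=m$, there is a constant $r$-selection. Composing $F$ with the homotopy of Proposition 2.2, we see that $F\circ\sigma$ is homotopic to a constant.

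Conversely, in that case $F\circ\sigma$ extends from $\partial K$ to a continuous map $G:K\to{\bf R}^n\setminus\{0\}$. Let $P_K$ be the metric projection onto $K$. By Brouwer's theorem, $y=P_K(y+G(y))$ for some $y\in K$. This means that $y$ maximizes $\langle\cdot,G(y)\rangle$ on $K$. Since $G(y)\neq0$, we have $y\in\partial K$, and so $\Phi(\sigma(y))=f(\sigma(y),y)<r<z$. By the first assertion, $\inf_X\Phi=m$. $\triangle$

The next application is to eigenvalues.

**COROLLARY 3.1.** - *Let $S$ be a continuous map from $X$ into the real symmetric $n\times n$ matrices, and let $\lambda_1(x)$ be the largest eigenvalue of $S(x)$. Assume that, for each unit vector $v$ and each $r$, the set $\{x:\langle S(x)v,v\rangle<r\}$ is empty or $(n-1)$-connected.*

*Then, $\inf_X\lambda_1$ is equal either to $\sup_{|v|=1}\inf_{x\in X}\langle S(x)v,v\rangle$ or to the infimum of $\lambda_1$ over the points where this eigenvalue is multiple.*

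PROOF. Apply Theorem 1.2 to $f(x,y)={\rm tr}(S(x)y)$, where $Y$ is the $(n-1)$-dimensional set of orthogonal projections of rank one. If $\lambda_1(x)$ is a simple eigenvalue, then $M(x)$ is a singleton. So the last infimum in the statement lies between $\inf_X\Phi$ and $z$. $\triangle$

We now use the exceptional sets. The following result is a version with several parameters of Theorem 3.4 of [12]; see also [10].

**THEOREM 3.3.** - *Let $X$ be a real normed space, let $Y$ be convex and let $f(x,y)=\langle y,Ax+\Psi(x)\rangle+\omega(x)$, where $A:X\to{\bf R}^N$ is linear and continuous, and $\Psi:X\to{\bf R}^N$, $\omega:X\to{\bf R}$ are Lipschitzian. Assume that the set*
$$E=\{y\in Y:{\rm Lip}(\langle y,\Psi(\cdot)\rangle+\omega)\ge\|A^*y\|_{X^*}\}$$
*satisfies $\dim_YE\le0$.*

*Then, with $\sup\emptyset=-\infty$, one has $\inf_X\Phi=\sup_{y\in E}\inf_{x\in X}f(x,y)$.*

PROOF. Let $y\in Y\setminus E$. Choosing a unit vector $u$ at which $A^*y$ almost attains its norm, we find $\delta>0$ such that
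$$f(x-tu,y)\le f(x,y)-\delta t\qquad\hbox{for all}\ x\in X,\ t\ge0.$$
In particular, $\inf_Xf(\cdot,y)=-\infty$.

Let $L\subseteq U_y(r)$ be compact. Since $[0,1]L$ is compact, the set $[0,1]L-tu$ lies in $U_y(r)$ for large $t$. So $L$ can be contracted in $U_y(r)$: first translate it by $-tu$, and then shrink it to the point $-tu$. Hence $U_y(r)$ is $j$-connected for all $j$ and $r$, which means that $B_j(r)\subseteq E$. The sets $Y$ and $M(x)$ are convex, and Theorem 1.3 applies. $\triangle$

*Proof of Proposition 1.1.* Let $Y$ be the closed unit disc centred at $(c,c-\sqrt2)$, and take $A=(\varphi,0)$, $\Psi=(0,\psi)$, $\omega=0$. Then $\Phi$ is the function minimized on the left-hand side. On $Y$ we have
$$y_1+y_2\ge2(c-\sqrt2)>0,\qquad y_1-y_2\ge0,$$
the last inequality being strict except at $y^*=(c-\frac1{\sqrt2},c-\frac1{\sqrt2})$. So $E=\{y^*\}$, and Theorem 3.3 gives the formula. If $c=\sqrt2$ and $\psi=\varphi$, its left-hand side is $0$ and its right-hand side is $-\infty$. $\triangle$

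We conclude with the announced counterexamples. The first modifies an example on the circle given in [11].

**EXAMPLE 3.1.** - Let $X$ be the unit circle of ${\bf R}^2$, let $Y=[-\frac\pi2,\frac\pi2]$ and let
$$f(x,\lambda)=x_1\sin\lambda+x_2\left(\cos\lambda-\tfrac23\right).$$
Condition $(i_2)$ holds, and each non-empty $U_\lambda(r)$ is an arc or the whole circle. We have $\Phi(x)=1-\frac23x_2$ if $x_2\ge0$, and $\Phi(x)=|x_1|+\frac23|x_2|$ if $x_2<0$. Moreover, $Z=\{(0,-1)\}$. Hence
$$m=-\tfrac13,\qquad\inf_X\Phi=\tfrac13,\qquad z=\tfrac23.$$
So, in $(h)$, "simple" cannot be weakened to "path-connected".

**EXAMPLE 3.2.** - Fix integers $j,k\ge0$ and let $\Omega$ be the closed unit ball of ${\bf R}^{j+1}$. Take $X=\Omega\times[0,+\infty[$, $Y=\Omega\times[0,1]^k$ and
$$f((x,t),(p,u))=\langle p,x\rangle-2|x|-t\,\nu(p,u),$$
where $\nu\ge0$ is continuous and vanishes on $\partial\Omega\times\{0\}$. Then $\Phi(x,t)=-|x|$, and so $\inf_X\Phi=-1$.

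Let $y=(p,u)$. If $\nu(y)>0$, then $\inf_Xf(\cdot,y)=-\infty$, and every $U_y(r)$ is contractible, since it deforms onto $\Omega\times\{t_0\}$ for large $t_0$. If $\nu(y)=0$, then $\inf_Xf(\cdot,y)=-2-|p|$. In this case $U_y(r)=X$ for $r>0$, while for $r\le0$ the set $U_y(r)$ deforms onto $\{x\in\partial\Omega:\langle p,x\rangle<r+2\}\times\{0\}$, which is empty, contractible or a $j$-sphere. Consequently, for $r>m$,
$$B_i(r)=\emptyset\quad\hbox{if}\ i<j,\qquad B_i(r)\subseteq\nu^{-1}(0)\quad\hbox{if}\ i\ge j.$$

(a) Take $\nu(p,u)=1-|p|^2+u_1+\dots+u_k$. Then $\nu^{-1}(0)$ is a $j$-sphere and $Z=\{0\}\times\,]0,+\infty[$, so that
$$m=-3<\inf_X\Phi=-1<z=0.$$
All the bounds of Theorem 1.2 hold, except that $\dim_YB_j(r)\le j$ replaces $\dim_YB_j(r)\le j-1$. The same is true if $Y$ is replaced by $\nu^{-1}(0)$. Thus the $j$-th bound is sharp in every dimension $\dim Y\ge j$.

For $j=k=0$, the function $f$ has the form (1.1) and satisfies $(i_1)$ and $(i_2)$. For $s\in\,]m,z[$, the set $U_\lambda(s)$ meets $Z$ exactly when $|\lambda|<1$, and then it is contractible. So the closure cannot be omitted in $(h)$.

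(b) Take $\nu(p,u)=u_1+\dots+u_k$. Then $\nu^{-1}(0)$ has dimension $j+1$, the sets $X$ and $Y$ are convex, $Z=\emptyset$, and
$$m=-2<\inf_X\Phi=-1.$$
Thus the $j$-th bound of Theorem 1.3 is sharp in every dimension $\dim Y\ge j+1$. For $j=0$ and $k=1$, the minimax equality fails on a rectangle, although $f$ is affine in $y$ and all the sets $U_y(r)$ are contractible for $y$ in a dense open subset of $Y$.
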